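# The Exact Wasserstein Gain from Quasi-Monte Carlo for Bivariate Generative Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A generative model is simulated by passing points of $[0,1]^s$ through a generator. When the output is bivariate, $n$ Monte Carlo points give a squared Wasserstein error of order $n^{-1}\log n$, whereas well-placed outputs achieve $n^{-1}$. We ask how much of this logarithm quasi-Monte Carlo (QMC) inputs can remove, and show that the answer is the fraction $2/s$. For $s\ge3$ and a smooth non-degenerate generator with range $\mathcal X$, scrambled Sobol' points have mean squared error asymptotic to $(1-2/s)|\mathcal X|\log n/(4\pi n)$. No QMC point set does better on average over the weights of a linear output layer. For planar projections of the cube no point set at all does better, and the least mean squared error is asymptotic to $(s-2)\log n/(8\pi n)$. The lower bounds come from a cubic inequality for the planar Wasserstein distance which needs no density bound on the approximating measure.

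## 1 Introduction

Many statistical models can be simulated although their likelihood cannot be evaluated. Such a model is described by a generator $G_\theta:[0,1]^s\to\mathbb R^d$, which maps the uniform distribution to the model distribution $\mathbb P_\theta$. Inference proceeds by comparing the data with the empirical measure $\mathbb P_\theta^n$ of $G_\theta(u_1),\dots,G_\theta(u_n)$. Its accuracy therefore depends on the choice of the inputs $u_i$.

Niu, Meier and Briol [16] studied QMC inputs in this setting. For the Wasserstein distance they obtained an almost linear rate when $s=d=1$. They observed that for $d>1$ the exponent cannot be improved, since $n$ atoms generally leave an error of order at least $n^{-1/d}$.

For $d=2$ this argument leaves a gap, because the Monte Carlo (MC) error carries an extra logarithm [1]. If $s=2$, a net and a Lipschitz generator remove that logarithm at once. However, simulators often use more random numbers than they return. The bivariate Beta model in [16], for instance, is run with $s=5$ and $s=20$. Can a single point set, reused for all values of $\theta$, still remove the logarithm?

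We show that it removes a fraction $2/s$ of it. Theorem 1 gives the exact asymptotic error of scrambled nets for a fixed generator. Theorem 2 shows that no QMC point set improves on this constant on average over $\theta$. Theorem 3 drops every assumption on the points when the generator is linear. It determines, with its constant, the optimal equal-weight quantisation error of the cube in the Wasserstein distance sliced along planes.

The constant has a simple interpretation. Under MC, each octave of frequencies between $1$ and $n^{1/2}$ contributes equally to the squared error. QMC suppresses the frequencies below $n^{1/s}$. The difficulty is to prove that the others cannot be avoided. The usual linearisation of the Wasserstein distance requires the smoothed empirical density to be close to the true one, and this fails for structured points: a lattice has projections that collapse onto lines. Theorem 4 replaces linearisation by an inequality with one cubic error term, which vanishes on one-dimensional patterns.

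Section 2 gives the setting and earlier work. Section 3 states the results, and Section 4 discusses their limits. All proofs are in the appendix.

## 2 Background

### 2.1 Generative Models and the Wasserstein Error

Throughout, $s\ge3$, $d=2$, $\mathcal U=[0,1]^s$, and $\lambda$ is the uniform distribution on $\mathcal U$. Given inputs $u_1,\dots,u_n$ and a generator $G$, we write
$$\mu=\frac1n\sum_{i=1}^n\delta_{u_i},\qquad \mathbb P=G_\#\lambda,\qquad \mathbb P^n=G_\#\mu,\qquad \mathcal X=G(\mathcal U),$$
with a subscript $\theta$ when $G=G_\theta$. The quantity $W_2^2(\mathbb P,\mathbb Q)$ is the minimum of $\mathbb E|X-Y|^2$ over couplings of $\mathbb P$ and $\mathbb Q$. By the triangle inequality,
$$\sup_{\mathbb Q}\,|W_2(\mathbb P,\mathbb Q)-W_2(\mathbb P^n,\mathbb Q)|=W_2(\mathbb P,\mathbb P^n).$$
Thus $W_2(\mathbb P,\mathbb P^n)$ is the simulation error in the Wasserstein loss, in the worst case over the data.

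### 2.2 Related Work

**Random matching.** The logarithm was discovered by Ajtai, Komlós and Tusnády [1]. Its constant for $W_2^2$ was predicted in [11], proved by Ambrosio, Stra and Trevisan [4], and extended to non-uniform densities in [3]. From [4] we borrow the use of a smoothed Poisson equation to build both transport flows and dual potentials.

**Dependent and deterministic points.** Upper bounds are known for dependent samples [6] and hyperuniform processes [10, 14]. Rates for particular arithmetic point sets are found in [7, 8]. These works treat a given configuration or process. Our lower bounds hold simultaneously over whole classes of inputs.

**Sliced distances.** For half-spaces, Alexander [2] proved a lower bound of optimal order on the $L^2$ discrepancy of every point set. Wasserstein distances sliced along planes are compared with unsliced ones in [12, 15]. Those comparisons do not detect the logarithm. In the setting of Theorem 3, the best earlier lower bound we know is the elementary $c/n$, valid in each plane separately.

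## 3 Sample Complexity with Quasi-Monte Carlo

**Notation.** We put $h=n^{-1/s}$ and
$$\kappa_s=\frac1{4\pi}\Big(1-\frac2s\Big).$$
The Lebesgue measure of $A$ is $|A|$, and $\hat\nu(\xi)=\int e^{-i\xi\cdot x}d\nu(x)$. A map on $\mathcal U$ is *smooth* if it is $C^\infty$ on a neighbourhood of $\mathcal U$. Dyadic cubes of a given side are taken to partition $\mathcal U$. Constants in $\lesssim$ and $O(\cdot)$ do not depend on $n$.

### 3.1 Technical Assumptions

**Assumption 1.** We have $n=2^m$, and the inputs are a nested uniform scramble [17] of a $(t,m,s)$-net in base 2, with $t$ fixed. For some fixed $c>0$, no dyadic cube of side at most $ch$ contains two inputs.

The net property means that every dyadic box of volume $2^t/n$ contains $2^t$ points. The first $n$ Sobol' points also have the separation property. Indeed, Tezuka [19] showed that there are positive integers $e_j$ such that, if $e_j$ divides $k_j$ for all $j$, each dyadic box with sides $2^{-k_j}$ contains exactly one of the first $2^{k_1+\dots+k_s}$ points. It suffices to take each $k_j\ge m/s$ minimal.

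**Assumption 2.** The generator $G$ is smooth, and $\partial_jG\ne0$ almost everywhere for each $j$. The smaller singular value $\gamma(u)$ of $DG(u)$ satisfies
$$I(G):=\int_{\mathcal U}\gamma(u)^{-(s-5/4)}du<\infty .$$

This excludes unused inputs. It allows critical points, and densities that vanish or blow up.

**Assumption 3.** The model is $G_\theta=\theta\Phi$ with $\theta\in\mathbb R^{2\times D}$. Here $\Phi:\mathcal U\to\mathbb R^D$ is smooth and injective, and its derivative has rank $s$ everywhere.

One may think of $\Phi$ as the hidden layers of a network and of $\theta$ as its output layer.

### 3.2 Sample Complexity for Scrambled Nets

The MC benchmark is the following.

**Proposition 1** (Theorem 1.1 in [3]). *Let $\mathbb P$ have a Hölder density, bounded above and away from zero, on a bounded connected Lipschitz domain $\mathcal X\subset\mathbb R^2$. For independent samples, $\frac n{\log n}\mathbb E W_2^2(\mathbb P,\mathbb P^n)\to|\mathcal X|/(4\pi)$.*

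Scrambled nets multiply this value by $1-2/s$.

**Theorem 1.** *Under Assumptions 1 and 2,*
$$\lim_{n\to\infty}\frac n{\log n}\,\mathbb E\,W_2^2(\mathbb P,\mathbb P^n)=\kappa_s|\mathcal X| .$$

**Corollary 1.** *Under Assumptions 1 and 3, Theorem 1 applies to $G_\theta$ for almost every $\theta$. For every continuous compactly supported probability density $\pi$,*
$$\lim_{n\to\infty}\frac n{\log n}\int\mathbb E\,W_2^2(\mathbb P_\theta,\mathbb P^n_\theta)\,\pi(\theta)d\theta=\kappa_s\int|\mathcal X_\theta|\,\pi(\theta)d\theta .$$

The proofs are in Appendix B.3. The factor $1-2/s$ equals $0.6$ for $s=5$ and $0.9$ for $s=20$.

### 3.3 Sample Complexity for General QMC Point Sets

The next result shows that no other QMC construction has a smaller constant, even one designed for the model and for a small region of parameters.

**Theorem 2.** *Suppose Assumption 3 holds and the inputs have star discrepancy at most $n^{-1+o(1)}$. For every continuous probability density $\pi$,*
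$$\liminf_{n\to\infty}\frac n{\log n}\int W_2^2(\mathbb P_\theta,\mathbb P^n_\theta)\,\pi(\theta)d\theta\ \ge\ \kappa_s\int|\mathcal X_\theta|\,\pi(\theta)d\theta .\tag{1}$$

The proof is in Appendix B.4. The statement is deterministic and covers all QMC and randomised QMC point sets in the sense of [16].

### 3.4 Sample Complexity for Arbitrary Point Sets

Let $\mathcal V$ be the set of $2\times s$ matrices with orthonormal rows, with its invariant probability measure $d\theta$.

**Theorem 3.** *For every $s\ge3$, as $n\to\infty$ through all integers,*
$$\min_{u_1,\dots,u_n\in\mathcal U}\ \int_{\mathcal V}W_2^2(\theta_\#\lambda,\theta_\#\mu)\,d\theta=\Big(\frac{s-2}{8\pi}+o(1)\Big)\frac{\log n}n .$$

The proof is in Appendix B.5. Thus the logarithm of random matching appears, in mean square, in the planar projections of every point set in the cube.

### 3.5 A Cubic Lower Bound for the Wasserstein Distance

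All three lower bounds use the following inequality.

**Theorem 4.** *Let $\mathbb P,\mathbb Q$ be compactly supported probability measures on $\mathbb R^2$. Let $B$ range over finitely many disjoint open sets, with $\mathbb P\le\rho_B\,dx$ on $B$ for constants $\rho_B>0$. Let $F_B\in C_c^\infty(B)$ satisfy $\Delta F_B<2\rho_B$. Suppose each $\operatorname{supp}F_B$ is at distance more than $4\max_{B'}\|F_{B'}/\rho_{B'}\|_\infty^{1/2}$ from the complement of $B$. Then $W_2^2(\mathbb P,\mathbb Q)\ge\sum_B\mathcal E_B/\rho_B$, where*
$$\mathcal E_B=2\int F_B\,d(\mathbb Q-\mathbb P)-\int|\nabla F_B|^2dx+\frac1{2\rho_B}\int|\nabla F_B|^2\Delta F_B\,dx .$$

The proof is in Appendix B.1. For $B=\mathbb R^2$ the distance condition is empty.

The standard lower bound for $W_2$ by a negative Sobolev norm needs upper bounds on both densities [18]. Here, if $-\Delta F=\mathbb Q-\mathbb P$, the condition on $\Delta F$ follows from $\mathbb Q\ge0$. The underlying cubic expression is the classical Monge–Ampère energy. We extend its use to non-convex potentials by counting critical points, in the spirit of the Morse inequalities of [13].

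## 4 Conclusion

For bivariate outputs and $s\ge3$ inputs, QMC changes the constant in the Wasserstein error but not its order, and scrambled Sobol' points already attain the best constant.

The results have three limits. They concern $W_2$ with equal weights. Theorems 2 and 3 are averages over $\theta$, and arbitrary point sets are treated only for linear generators. Finally, the generator must be smooth up to the boundary, which excludes the bivariate Beta generator itself.

## References

[1] M. Ajtai, J. Komlós, G. Tusnády. On optimal matchings. *Combinatorica* 4 (1984).

[2] R. Alexander. Geometric methods in the study of irregularities of distribution. *Combinatorica* 10 (1990).

[3] L. Ambrosio, M. Goldman, D. Trevisan. On the quadratic random matching problem in two-dimensional domains. *Electron. J. Probab.* 27 (2022).

[4] L. Ambrosio, F. Stra, D. Trevisan. A PDE approach to a 2-dimensional matching problem. *Probab. Theory Related Fields* 173 (2019).

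[5] J.-D. Benamou, Y. Brenier. A computational fluid mechanics solution to the Monge–Kantorovich mass transfer problem. *Numer. Math.* 84 (2000).

[6] S. Bobkov, M. Ledoux. A simple Fourier analytic proof of the AKT optimal matching theorem. *Ann. Appl. Probab.* 31 (2021).

[7] B. Borda, F. Giannoni. Equidistribution of number theoretic point sets in the torus and the sphere in Wasserstein metric and $L^2$ discrepancy. arXiv:2610.10881.

[8] L. Brown, S. Steinerberger. On the Wasserstein distance between classical sequences and the Lebesgue measure. *Trans. Amer. Math. Soc.* 373 (2020).

[9] D. Burkholder. Martingale transforms. *Ann. Math. Statist.* 37 (1966).

[10] R. Butez, S. Dallaporta, D. García-Zelada. On the Wasserstein distance between a hyperuniform point process and its mean. arXiv:2404.09549.

[11] S. Caracciolo, C. Lucibello, G. Parisi, G. Sicuro. Scaling hypothesis for the Euclidean bipartite matching problem. *Phys. Rev. E* 90 (2014).

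[12] G. Carlier, A. Figalli, Q. Mérigot, Y. Wang. Sharp comparisons between sliced and standard 1-Wasserstein distances. Preprint (2025).

[13] J.-P. Demailly. Champs magnétiques et inégalités de Morse pour la $d''$-cohomologie. *Ann. Inst. Fourier* 35 (1985).

[14] R. Lachièze-Rey, D. Yogeshwaran. Hyperuniformity and optimal transport of point processes. arXiv:2402.13705.

[15] J. Niles-Weed, J. Shkrob. Nearly sharp comparison results for sliced and max-sliced Wasserstein distances. arXiv:2608.13374.

[16] Z. Niu, J. Meier, F.-X. Briol. Discrepancy-based inference for intractable generative models using quasi-Monte Carlo. arXiv:2106.11561.

[17] A. Owen. Monte Carlo variance of scrambled net quadrature. *SIAM J. Numer. Anal.* 34 (1997).

[18] R. Peyre. Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localization of Wasserstein distance. *ESAIM Control Optim. Calc. Var.* 24 (2018).

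[19] S. Tezuka. On the discrepancy of generalized Niederreiter sequences. *J. Complexity* 29 (2013).

# Appendix

## A Additional Background

For smooth $G$, let $\mathcal O$ be the set of $x\in\mathcal X$ that are regular values of the restriction of $G$ to every closed face of $\mathcal U$, including $\mathcal U$ itself.

**Lemma 1.** *The set $\mathcal O$ is open and $|\mathcal X\setminus\mathcal O|=0$. For smooth $w$, the measure $G_\#(w\lambda)$ has a smooth density on $\mathcal O$. The density $\rho$ of $\mathbb P$ is positive there. Under Assumption 3, the set $\{(\theta,x):x\in\mathcal O_\theta\}$ is open and $\rho_\theta(x)$ is smooth on it.*

*Proof.* Sard's theorem gives $|\mathcal X\setminus\mathcal O|=0$. Let $G(u)=x\in\mathcal O$. Near $u$, the two components of $G$ and $s-2$ of the coordinates form a chart. These coordinates can be chosen to include all those with $u_j\in\{0,1\}$, so that $\mathcal U$ is locally defined by inequalities not involving $G$. The chart persists under small changes of $\theta$. Cover the compact fibre by finitely many such charts, take a partition of unity, and integrate out the $s-2$ coordinates. ∎

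An *$\eta$-cover* consists of finitely many disjoint open squares $B$ with $\bar B\subset\mathcal O$, constants $\rho_B>\max_{\bar B}\rho$, and cutoffs $\chi_B=\sin^2g_B$ with $g_B\in C_c^\infty(B)$, such that
$$\sum_B\rho_B^{-1}\int\chi_B^2\rho\,dx>|\mathcal X|-\eta .$$
By Lemma 1, $\eta$-covers exist for all $\eta>0$. An $\eta$-cover for $G_{\theta_0}$ is also one for all nearby $\theta$, since $|\mathcal X_\theta|$ is upper semicontinuous.

Next, write $\mu f=\int f\,d\mu$. Let $h'$ be the largest dyadic length not exceeding $ch$, and let $E_j$ average the $j$th variable over dyadic intervals of length $h'$. The variance statements below follow Owen's Haar analysis [17].

**Lemma 2.** *Under Assumption 1, for $f\in L^2(\mathcal U)$,*
$$n\operatorname{Var}(\mu f)\lesssim\|f\|_2^2,\qquad \big|n\operatorname{Var}(\mu f)-\|f\|_2^2\big|\lesssim\sum_j\|E_jf\|_2^2,\tag{2}$$
$$n^2\,\mathbb E|\mu f-\lambda f|^4\lesssim\|f\|_2^4+n^{-1}\|f\|_4^4 .\tag{3}$$

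*Proof.* Each $u_i$ is uniform, so by density we may take $f$ to be a finite sum $\sum c_\alpha H_\alpha$ of tensor Haar functions. Each factor of $H_\alpha$ is either the constant 1, or equals $1$ and $-1$ on the two halves of a dyadic interval. Let $b_\alpha$ be the supporting box, and put $S_\alpha=\sum_iH_\alpha(u_i)$.

For each coordinate and each dyadic interval, record by a sign whether the inverse scramble swaps the two halves. These signs are independent and uniform. The variable $S_\alpha$ is the product of the signs of its own intervals and a function of the signs of their strict ancestors. Hence, with intervals ordered by decreasing length, the $S_\alpha$ are martingale differences in each of the $s$ indices. In particular they are orthogonal.

Let $H_\alpha$ be non-constant. If $|b_\alpha|\ge2^{t+s}/n$, the net property gives $S_\alpha=0$. Otherwise $b_\alpha$ contains at most $2^{t+s}$ points. In both cases $S_\alpha^2\lesssim n\mu(b_\alpha)$. If all sides of $b_\alpha$ are at most $h'$, then $S_\alpha^2=n\mu(b_\alpha)$. Every other $H_\alpha$ is fixed by some $E_j$, and the $E_j$ are diagonal projections in this basis. Since $\mathbb E\mu(b_\alpha)=|b_\alpha|$, this proves (2).

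Multiplying martingale differences by signs changes the $L^4$ norm of their sum by at most a constant factor [9]. Do this in each index and average over the signs with Khintchine's inequality. Summing over non-constant $H_\alpha$ and putting $\Sigma=\sum c_\alpha^2 1_{b_\alpha}$, we get
$$\mathbb E\Big|\sum c_\alpha S_\alpha\Big|^4\lesssim\mathbb E\Big(\sum c_\alpha^2S_\alpha^2\Big)^2\lesssim n^2\,\mathbb E(\mu\Sigma)^2\lesssim n^2\big(\|f\|_2^4+n^{-1}\|\Sigma\|_2^2\big).$$
The same sign argument applied to the Haar series gives $\|\Sigma\|_2^2\lesssim\|f\|_4^4$, and (3) follows. ∎

## B Proof of Theoretical Results

### B.1 Proof of Theorem 4

For $f\in C_c^\infty(\mathbb R^2)$ put $f^*(x)=\sup_y\{f(y)-\frac12|x-y|^2\}$. We claim that $\Delta f<2$ implies
$$\int(f^*-f)\,dx\le\frac12\int|\nabla f|^2-\frac14\int|\nabla f|^2\Delta f .\tag{4}$$

Let $T(y)=y-\nabla f(y)$, and let $x$ be a regular value of $T$. The function $g(y)=\frac12|x-y|^2-f(y)$ is a proper Morse function with critical set $T^{-1}(x)$. Put $\varepsilon(y)=\operatorname{sgn}\det DT(y)$. For a regular level $c$, the set $\{g\le c\}$ has Euler characteristic $\sum_{g(y)<c}\varepsilon(y)$, where the sum is over critical points.

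Since $\Delta g>0$, the maximum principle shows that $\{g>c\}$ has no bounded component. So $\{g\le c\}$ is a disjoint union of discs. Its Euler characteristic is therefore at least 1 for $c>\min g$, and it equals 1 for large $c$. Integrating from $\min g$ to a large level $C$ gives
$$\sum\varepsilon(y)\,(C-g(y))\ge C-\min g,\qquad\text{with }\sum\varepsilon(y)=1 .$$
As $\min g=-f^*(x)$, this says
$$f^*(x)\le\sum_{T(y)=x}\varepsilon(y)\Big(f(y)-\frac12|\nabla f(y)|^2\Big).$$
By Sard's theorem and the area formula,
$$\int f^*\le\int\Big(f-\frac12|\nabla f|^2\Big)\big(1-\Delta f+\det D^2f\big).$$

The quartic term integrates to zero, because it is the pullback of an exact 2-form by the compactly supported map $\nabla f$. Also $2\det D^2f=\operatorname{div}(\Delta f\,\nabla f-D^2f\,\nabla f)$, so integration by parts gives
$$\int f\det D^2f=-\frac34\int|\nabla f|^2\Delta f .\tag{5}$$
Expanding the product now yields (4).

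To deduce the theorem, put $f_B=F_B/\rho_B$ and $f=\sum_Bf_B$. The supremum defining $f^*(x)$ is attained within distance $2\|f\|_\infty^{1/2}$ of $x$. The distance condition therefore gives $f^*-f=\sum_B(f_B^*-f_B)$, where each term is non-negative and supported in $B$. Since $f(y)-f^*(x)\le\frac12|x-y|^2$,
$$\frac12W_2^2(\mathbb P,\mathbb Q)\ge\int f\,d(\mathbb Q-\mathbb P)-\sum_B\rho_B\int(f_B^*-f_B)\,dx .$$
Apply (4) to each $f_B$. ∎

### B.2 Preliminary Results

Fix a smooth radial probability density $\phi$, supported in the unit disc, with $\hat\phi\ge0$. Write $\phi_r=r^{-2}\phi(\cdot/r)$, and similarly for other kernels. Define $\psi\in C_c^\infty$ by
$$1-\hat\psi(\xi)=(1-\hat\phi(\xi))(1-\hat\phi(b\xi))^s .$$
If $\hat\zeta=1-(1-\hat\phi)^s$, then $\psi=\phi+\zeta_b-\phi*\zeta_b$. Hence $\|\psi\|_1\to1$ as $b\to\infty$. We fix $b$ so that $\|\psi\|_1<5/4$.

For $0<r\le R$ define
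$$q(\xi)=\hat\phi(r\xi)(1-\hat\psi(R\xi)),\qquad\hat K(\xi)=q(\xi)/|\xi|^2 .$$
Then $0\le q\le1$, $q\lesssim(R|\xi|)^{2s+2}$, and $q$ decays rapidly in $r|\xi|$. Moreover $-\Delta K=\phi_r-\phi_r*\psi_R$.

By Newton's theorem, $K=\phi_r*K^0(\cdot/R)$, where $K^0$ has compact support and differs from $-\frac1{2\pi}\log|x|$ by a smooth function. So $K$ is smooth and supported in $\{|x|\lesssim R\}$, and
$$-C\le K\le C+C\log\frac Rr,\qquad|\nabla K(x)|\lesssim\frac1{r+|x|},\qquad\int|\nabla K|^2=\frac1{2\pi}\log\frac Rr+O(1).\tag{6}$$
The vanishing of $q$ at the origin also gives, for $g$ in a bounded subset of $C_c^\infty$,
$$\|K*g\|_{C^2}\lesssim R^{2s+2}.\tag{7}$$

Call a measure $\sigma$ on $\mathcal U$ *$\ell$-spread* if $\sigma(Q)\le\frac32|Q|$ for every dyadic cube $Q$ of side $\ell$.

**Lemma 3.** *Fix an $\eta$-cover. Let $\sigma$ be $\ell$-spread, with $n^{-1/2}\le r\le\ell\le n^{-1/(2s)}$. Put $R=L\ell$, where $L$ is a large constant depending only on $s$ and a Lipschitz bound for $G$. For large $n$, the functions*
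$$F_B=K*(\chi_B\,G_\#\sigma)$$
*satisfy the hypotheses of Theorem 4.*

*Proof.* Let $\psi^\sharp(y)$ be the supremum of $|\psi|$ within distance $\sqrt s\operatorname{Lip}(G)/L$ of $y$. For large $L$ we have $\|\psi^\sharp\|_1\le5/4$. For $x$ within $O(R)$ of $\operatorname{supp}\chi_B$, comparison cube by cube gives
$$\int|\psi_R|(x-G(u))\,d\sigma(u)\le\frac32\int\psi_R^\sharp(x-G(u))\,du\le\frac{15}8\rho_B .$$
Since $\Delta K\le\phi_r*|\psi_R|$, it follows that $\Delta F_B<2\rho_B$. The same comparison and (6) give $\|F_B\|_\infty\lesssim R^2\log n\to0$. Finally, $F_B$ is supported within $O(R)$ of $\operatorname{supp}\chi_B$. ∎

### B.3 Proof of Theorem 1 and Corollary 1

Partition $\mathcal U$ into dyadic cubes of side $\ell=2^{-\lfloor(m-t)/s\rfloor}\asymp h$, which we call cells. Every cell $Q$ has $\mu(Q)=|Q|$. Take $r=n^{-1/2}(\log n)^{1/4}$ and $R=L\ell$. By (6), $\int|\nabla K|^2=(\kappa_s+o(1))\log n$.

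**Step 1: variances.** Let $x\in\mathcal O$, and let $f=f_n$ be scalar or vector valued with
$$|f(u)|\lesssim\frac{1\{|x-G(u)|\le Ch\}}{r+|x-G(u)|}.\tag{8}$$
Then $\|f\|_2^2\lesssim\log n$ and $\|f\|_4^4\lesssim r^{-2}\lesssim n$. By (3), locally uniformly in $x$,
$$\mathbb E|\mu f-\lambda f|^4\lesssim(n^{-1}\log n)^2.\tag{9}$$
We claim that, for almost every $x\in\mathcal O$,
$$n\,\mathbb E|\mu f-\lambda f|^2=\|f\|_2^2+o(\log n).\tag{10}$$

By (2) it suffices to show $\|E_jf\|_2^2=o(\log n)$. Fix $\delta>0$ and split $f$ into three parts.

- The part $f^1$ where $|x-G|>h/\log n$ has $\|f^1\|_2^2\lesssim\log\log n$.
- Let $f^2$ be the part of the remainder where $|\partial_jG|<\delta$. Let $w$ be a smooth non-increasing cutoff equal to 1 on $[0,1]$, and let $\rho^\delta$ be the density of $G_\#(w(|\partial_jG|^2/\delta^2)\lambda)$. By Lemma 1, $\|f^2\|_2^2\lesssim(\rho^\delta(x)+o(1))\log n$.
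- The last part has $\|f^3\|_1\lesssim h/\log n$. On an averaging interval that meets its support, the component of $G$ in some fixed direction has derivative at least $\delta/2$. So $\|E_jf^3\|_\infty\lesssim\log n/(\delta h)$, and hence $\|E_jf^3\|_2^2\lesssim1/\delta$.

By Assumption 2, $\rho^\delta\downarrow0$ almost everywhere as $\delta\downarrow0$. This proves (10).

**Step 2: a transport field.** Put $\gamma_Q=\inf_Q\gamma$. Let $\mathcal U'$ be the union of the cells with $\gamma_Q>C_0h$, where $C_0$ is large in terms of $\|G\|_{C^2}$. Since $\gamma$ is Lipschitz, $|\mathcal U\setminus\mathcal U'|\lesssim I(G)h^{s-5/4}$. Define
$$\rho'=\phi_r*G_\#(\lambda|_{\mathcal U'}),\qquad\rho^n=\phi_r*G_\#(\mu|_{\mathcal U'}).$$
Coupling within each discarded cell gives
$$W_2(\mathbb P,\mathbb P^n)\le W_2(\rho',\rho^n)+2r+C\big(I(G)h^{s+3/4}\big)^{1/2}.\tag{11}$$
The last two terms are $o((n^{-1}\log n)^{1/2})$.

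Let $Q\subset\mathcal U'$ and $\Lambda=\sup_Q|DG|$. At a point of $\bar Q$ attaining $\Lambda$, the Cauchy–Binet formula gives a $2\times2$ submatrix of $DG$ with determinant $\gtrsim\Lambda\gamma_Q$ in absolute value. Its smaller singular value is $\gtrsim\gamma_Q$. By the choice of $C_0$,
$$G\text{ is injective, with Jacobian}\gtrsim\Lambda\gamma_Q,\text{ on each corresponding planar slice of }Q.\tag{12}$$

For $u,u'\in Q$ and a kernel $k$, put $u_\tau=u+\tau(u'-u)$ and
$$p^k_{u,u'}(x)=\int_0^1k(x-G(u_\tau))\,DG(u_\tau)(u'-u)\,d\tau .$$
This field is antisymmetric in $(u,u')$, and its divergence is $k(x-G(u))-k(x-G(u'))$.

Fix a finite union $\mathcal K\subset\mathcal O$ of closed squares. Call a cell of $\mathcal U'$ *inner* if its image meets $\mathcal K$, and *outer* otherwise. For large $n$, no discarded cell has its image near $\mathcal K$. For $u\in Q$, let $j_u(x)$ be the average over $u'\in Q$ of
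$$\begin{cases}p^{\phi_r}_{u,u'}(x)&\text{if $Q$ is outer},\\[2pt]-\nabla K(x-G(u))+\nabla K(x-G(u'))+p^{\phi_r*\psi_R}_{u,u'}(x)&\text{if $Q$ is inner}.\end{cases}$$
By antisymmetry, $\int_Qj_u\,du=0$. Put $J=\int_{\mathcal U'}j_u\,d\mu(u)=J^{\rm in}+J^{\rm out}$. Both parts have mean zero and vanish where $\rho'=0$. Since $\mu(Q)=|Q|$, we have $\operatorname{div}J=\rho^n-\rho'$.

Fix $\eta\in(0,1)$. Apply the Benamou–Brenier formula [5] to the path $(1-\tau)^{1+\eta}\rho'+(1-(1-\tau)^{1+\eta})\rho^n$, $0\le\tau\le1$. This gives
$$W_2^2(\rho',\rho^n)\le\int\frac{|J|^2}{\rho'}\,Y\,dx,\qquad Y=\frac{1+\eta}{1-\eta}+C_\eta1\{\rho^n<(1-\eta)\rho'\}.\tag{13}$$

**Step 3: inner cells.** By (12), the image of the uniform law on an inner cell has density $O(h^{-2})$. Also $\|\nabla K\|_1\lesssim h$. Hence
$$j_u(x)=-\nabla K(x-G(u))+O(1/h),\tag{14}$$
and $j_u(x)=0$ unless $|x-G(u)|\le Ch$. So (8) holds.

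By (9) and (10), the function $\frac n{\log n}\mathbb E|J^{\rm in}|^2/\rho'$ is uniformly bounded and tends to $\kappa_s1_{\mathcal K}$ almost everywhere. Near $\mathcal K$ we have $\operatorname{Var}\rho^n(x)\lesssim1/(nr^2)\to0$. By (9) and Cauchy–Schwarz, the indicator in $Y$ therefore does not contribute in the limit. Thus
$$\frac n{\log n}\mathbb E\int\frac{|J^{\rm in}|^2}{\rho'}Y\,dx\to\frac{1+\eta}{1-\eta}\,\kappa_s|\mathcal K| .\tag{15}$$

**Step 4: outer cells.** The substitution $v=u_\tau$ gives
$$|j_u(x)|\lesssim\Lambda\int_Q\phi_r(x-G(v))\,|v-u|^{1-s}dv .$$
Since $\int_{\mathbb R^s}|v-u|^{1-s}|v'-u|^{1-s}du=C|v-v'|^{2-s}$, it follows that
$$\int_Q|j_u(x)|^2du\lesssim\Lambda^2\iint_{Q\times Q}\phi_r(x-G(v))\,\phi_r(x-G(v'))\,|v-v'|^{2-s}dv\,dv' .$$
By (12), the integral of $\phi_r(x-G(v'))$ over $\{v'\in Q:|v'-v|\le\tau\}$ is $\lesssim\tau^{s-2}\min\{1/(\Lambda\gamma_Q),\tau^2/r^2\}$. Summing over dyadic $\tau$ yields
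$$\int_Q|j_u(x)|^2du\lesssim\frac{\log n}{\gamma_Q}\int_Q\phi_r(x-G(v))\,dv .$$
By (2), $\frac n{\log n}\mathbb E|J^{\rm out}(x)|^2\lesssim\rho'(x)\,d_n(x)$. Here $d_n(x)$ is the largest value of $1/\gamma_Q$ over cells of $\mathcal U'$ whose image is within $r$ of $x$, and is zero if there is none.

Let $h\lesssim\delta\le1$. The cells with $\gamma_Q\le\delta$ are covered by dyadic cubes of side comparable to $\delta$ on which $\gamma\lesssim\delta$. There are $\lesssim I(G)\delta^{-5/4}$ such cubes, and each has its image in a $C\delta\times C\delta^2$ rectangle. Hence
$$|\{d_n\ge1/\delta\}|\lesssim I(G)\,\delta^{-1/4}(\delta^2+r).$$
Let $A_n$ be the $r$-neighbourhood of $\mathcal X\setminus\mathcal K$, outside which $J^{\rm out}=0$. Summing over dyadic levels of $d_n$ gives, for every $\delta\in(0,1]$,
$$\frac n{\log n}\mathbb E\int\frac{|J^{\rm out}|^2}{\rho'}dx\lesssim\frac{|A_n|}\delta+I(G)\big(\delta^{3/4}+rh^{-5/4}\big).\tag{16}$$
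The constant depends on $G$ only through $\|G\|_{C^2}$, and not on $\mathcal K$. We have $|A_n|\to|\mathcal X\setminus\mathcal K|$, and $rh^{-5/4}\to0$ because $s\ge3$.

Combine (11), (13), (15) and (16) by Minkowski's inequality. Let $n\to\infty$, then let $\mathcal K$ exhaust $\mathcal O$, then let $\delta\to0$, and finally let $\eta\to0$. This proves the upper bound in Theorem 1.

**Step 5: the lower bound.** Take an $\eta$-cover and put $\mathcal K=\bigcup\bar B$. Convolution does not increase $W_2$, so we may apply Theorem 4 to $\phi_r*\mathbb P$ and $\phi_r*\mathbb P^n$. For large $n$ these equal $\rho'$ and $\rho^n$ on each $B$, and $\rho'\le\rho_B$ there. Use the functions of Lemma 3 with $\sigma=\mu$, and drop the index $B$ from $F$ and $\chi$. Integration by parts gives
$$\mathcal E_B=\int_B\big(|J^{\rm in}|^2-|J^{\rm in}+\nabla F|^2\big)+\frac1{2\rho_B}\int|\nabla F|^2\Delta F .$$

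By (7), the means of $\nabla F$ and $\Delta F$ are $O(R^{2s+2})$. By (9), (10) and (14), the expectation of the first integrand, multiplied by $n/\log n$, converges boundedly almost everywhere to
$$\kappa_s\rho\,\big(1-(1-\chi)^2\big)\ge\kappa_s\rho\chi^2 .$$
Further, $\mathbb E|\Delta F(x)|^2\lesssim1/(nr^2)\to0$. By (9) and Cauchy–Schwarz, the cubic term has expectation $o(n^{-1}\log n)$. The lower limit in Theorem 1 is therefore at least $\kappa_s(|\mathcal X|-\eta)$ for every $\eta>0$. ∎

**Proof of Corollary 1.** For $\theta$ uniform in a ball, the $2\times s$ matrix $\theta D\Phi(u)$ is bounded and has a bounded density, uniformly in $u$. A union bound over a $\delta$-net of the unit circle shows that its smaller singular value is at most $\delta$ with probability $O(\delta^{s-1})$. Hence $I(G_\theta)$ is locally integrable in $\theta$. By Fubini's theorem, Assumption 2 holds for almost every $\theta$.

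With $\mathcal K=\emptyset$, inequalities (11), (13) and (16) give $\frac n{\log n}\mathbb EW_2^2\lesssim1+I(G_\theta)$ for bounded $\theta$. Dominated convergence finishes the proof. ∎

### B.4 Proof of Theorem 2

We prove a more flexible statement, which is also needed for Theorem 3. Here $n$ may run through any subsequence.

**Proposition 2.** *Suppose Assumption 3 holds and $\mu\to\lambda$ weakly. Suppose that for each $\epsilon\in(0,\frac1{8s})$ and all large $n$ there are a dyadic $\ell$ and an $\ell$-spread measure $\sigma=\frac1n\sum_{i\in\mathcal I}\delta_{u_i}$ such that*
$$n^{\epsilon/2-1}\le\ell^s\le n^{\epsilon-1},\qquad\ell^s\,(\mu-\sigma)(\mathcal U)=O(1/n).$$
*Then (1) holds for every continuous probability density $\pi$.*

Under the hypothesis of Theorem 2, $|\mu(Q)-|Q||\le n^{-1+o(1)}$ for all dyadic cubes $Q$. So one may take $\sigma=\mu$, and Theorem 2 follows.

*Proof.* Fix an $\eta$-cover that is valid on an open set of parameters, and a smooth $a(\theta)\ge0$ compactly supported in that set. Take $r=n^{2\epsilon-1/2}$ and $R=L\ell$. Fix one square $B$, and write
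$$\chi=\chi_B=\sin^2g,\qquad\sigma_\theta=(G_\theta)_\#\sigma,\qquad\nu=\chi\sigma_\theta,\qquad F=K*\nu .$$
Lemma 3 applies uniformly on $\operatorname{supp}a$. We will show that, with $C$ independent of $\epsilon$,
$$\liminf_{n\to\infty}\frac n{\log n}\int a\,\mathcal E_B\,d\theta\ge\kappa_s\iint a\,\chi^2\rho_\theta\,dx\,d\theta-C\epsilon .\tag{17}$$

Let $\langle\nu,\nu'\rangle=\iint K(x-x')\,d\nu(x)\,d\nu'(x')$, which is a positive semidefinite form. Since $q^2\le q$, we have $\int|\nabla F|^2\le\langle\nu,\nu\rangle$. Therefore
$$\mathcal E_B\ge\langle\nu,\nu\rangle+2\langle\nu,(1-\chi)\sigma_\theta\rangle+2\langle\nu,\mathbb P_\theta^n-\sigma_\theta\rangle-2\langle\nu,\mathbb P_\theta\rangle+\frac1{2\rho_B}\int|\nabla F|^2\Delta F.\tag{18}$$

We use two estimates repeatedly. For $w$ supported in $\operatorname{supp}a$ and any $M$, integration by parts in $\theta$ gives
$$\Big|\int w(\theta)\,e^{-i\sum_j\xi_j\cdot\theta z_j}d\theta\Big|\lesssim\|w\|_{C^M}\Big(1+\Big|\sum_j\xi_jz_j^\top\Big|\Big)^{-M}.\tag{19}$$
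Next, $\Phi$ is bi-Lipschitz and $\sigma$ is $\ell$-spread. So $\bar\sigma=\Phi_\#\sigma$ satisfies, for all $y\in\mathbb R^D$ and $\tau>0$,
$$\int(1+|z-y|/\tau)^{-s-1}d\bar\sigma(z)\lesssim V(\tau):=\min\{1,\tau^s+\ell^s\}.\tag{20}$$

**Step 1: the main term.** All indices in this step lie in $\mathcal I$. Put $z_i=\Phi(u_i)$ and $d_{ij}=|z_i-z_j|$. Fix $\xi$ with $|\xi|=1/\tau\ge1$, and consider the vectors $e_i(\theta)=\chi(\theta z_i)e^{-i\xi\cdot\theta z_i}$ in $L^2(a\,d\theta)$. Let
$$w_i=\|e_i\|^2,\qquad N_i(\tau)=\sum_j(1+d_{ij}/\tau)^{-s-1}\ge1 .$$
By smoothness when $d_{ij}\le\tau$, and by (19) otherwise,
$$\big|(e_i,e_j)-w_i(1+d_{ij}/\tau)^{-s-1}\big|\lesssim\frac{d_{ij}}\tau(1+d_{ij}/\tau)^{-s-2}.$$
The sum over $j$ of the right side is a constant multiple of $\tau N_i'(\tau)$. As in Selberg's form of Bessel's inequality, we test $\sum e_j$ against $\sum e_i/N_i$, using $\|v\|^2\ge2\operatorname{Re}(v',v)-\|v'\|^2$. This gives
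$$\Big\|\sum_je_j\Big\|^2\ge\sum_{i,j}\frac1{N_i}\Big(2-\frac1{N_j}\Big)\operatorname{Re}(e_i,e_j)\ge\sum_i\big(w_i-C\tau(\log N_i)'(\tau)\big).$$

The left side equals $n^2\int a|\hat\nu(\xi)|^2d\theta$. On the annulus $n^{1/s}\le|\xi|\le n^{1/2-3\epsilon}$ we have $q\to1$ uniformly. Keeping only this annulus in Plancherel's formula, we obtain
$$\int a\langle\nu,\nu\rangle\,d\theta\ge\frac{1-o(1)}{2\pi n^2}\sum_i\Big[w_i\Big(\frac12-\frac1s-3\epsilon\Big)\log n-C\log N_i(h)\Big].$$
By (20), $N_i(h)\lesssim n^\epsilon$. Since $\sigma\to\lambda$ weakly, $\frac1n\sum_iw_i\to\iint a\chi^2\rho_\theta\,dx\,d\theta$. The main term thus gives the right side of (17).

**Step 2: the other quadratic terms.** We show that each has $a$-integral at least $-O(1/n)$.

First, $\rho_\theta$ is smooth near $\operatorname{supp}\chi$, so (7) gives $|\langle\nu,\mathbb P_\theta\rangle|\lesssim R^{2s+2}=o(1/n)$.

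Second, consider $k(z,z')=\int a(\theta)\chi(\theta z)K(\theta(z-z'))\,d\theta$. By (6), $k\ge-C$. By (19) and the bound $q\lesssim(R|\xi|)^{2s+2}$, we also have $|k|\lesssim(R/|z-z'|)^{2s+2}$. Hence (20) gives
$$\int a\langle\nu,\mathbb P_\theta^n-\sigma_\theta\rangle\,d\theta\ge-C\ell^s(\mu-\sigma)(\mathcal U)=-O(1/n).$$

Third, put $\tilde\chi=\sin g\cos g$. The function $\omega(x,x')=\chi(x)(1-\chi(x'))-\tilde\chi(x)\tilde\chi(x')$ vanishes on the diagonal. So $a(\theta)\omega(\theta z,\theta z')$ has $C^M$ norm $O(|z-z'|)$. By (19) and (20), replacing $\langle\nu,(1-\chi)\sigma_\theta\rangle$ by $\langle\tilde\chi\sigma_\theta,\tilde\chi\sigma_\theta\rangle\ge0$ changes the $a$-integral by at most
$$C\int q(\xi)|\xi|^{-3}V(1/|\xi|)\,d\xi\lesssim\ell^{s+1}=o(1/n).$$

**Step 3: the cubic term.** By (5), $\int|\nabla F|^2\Delta F$ is a constant multiple of
$$\int_{\xi_1+\xi_2+\xi_3=0}\det(\xi_1,\xi_3)^2\prod_{j=1}^3\frac{q(\xi_j)\hat\nu(\xi_j)}{|\xi_j|^2}.$$
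The integrand is symmetric, so we may assume $|\xi_1|\le|\xi_2|\le|\xi_3|$. Then $|\xi_2|\ge|\xi_3|/2$. Let $p$ be the length of the component of $\xi_1$ orthogonal to $\xi_3$. We have
$$\frac{\det(\xi_1,\xi_3)^2}{|\xi_1|^2|\xi_2|^2|\xi_3|^2}\le\frac{4p^2}{|\xi_1|^2|\xi_3|^2}.$$

For any three points $z_1,z_2,z_3$, put $\Xi=\sum_j\xi_jz_j^\top$. Multiply $\Xi$ on the left by unit vectors orthogonal and parallel to $\xi_3$. This shows that $|\Xi|\ge p|z_1-z_2|$ and $|\Xi|\ge|\xi_3||z_3-y|$, where $y$ does not depend on $z_3$. Apply (19) with $M=2s+2$, and then (20) in $z_3$ and in $z_1$:
$$\Big|\int a\,\hat\nu(\xi_1)\hat\nu(\xi_2)\hat\nu(\xi_3)\,d\theta\Big|\lesssim V(1/|\xi_3|)\,V(1/p).$$

Since $s\ge3$, we have $p^2V(1/p)\le p^{-1/2}+\ell^s|\xi_1|^2$. In polar coordinates,
$$\int q(\xi_1)\frac{p^2V(1/p)}{|\xi_1|^2}\,d\xi_1\lesssim\ell^{1/2}+\ell^sr^{-2},\qquad\int q(\xi_3)\frac{V(1/|\xi_3|)}{|\xi_3|^2}\,d\xi_3\lesssim\ell^s\log n .$$
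The $a$-integral of the cubic term is thus $O\big((\ell^{s+1/2}+\ell^{2s}r^{-2})\log n\big)$. This is $o(1/n)$, because $(1-\epsilon)(1+\frac1{2s})>1$ and $\ell^{2s}r^{-2}\le n^{-1-2\epsilon}$. With (18), this proves (17).

**Step 4: conclusion.** Sum (17) over $B$ with weights $1/\rho_B$, apply Theorem 4, and let $\epsilon\to0$. We get
$$\liminf_{n\to\infty}\frac n{\log n}\int a\,W_2^2(\mathbb P_\theta,\mathbb P_\theta^n)\,d\theta\ge\kappa_s\int a\,(|\mathcal X_\theta|-\eta)\,d\theta .$$
A partition of unity extends this to every non-negative $a\in C_c^\infty$. Let $\eta\to0$ and take the supremum over $a\le\pi$. ∎

### B.5 Proof of Theorem 3

Let $\mathcal W$ denote the integral in Theorem 3. We first show that a small $\mathcal W$ forces $\mu$ to be nearly spread at most scales. Let $\Omega_\ell$ be the union of the dyadic cubes $Q$ of side $\ell$ with $\mu(Q)>\frac32|Q|$.

**Lemma 4.** *For every probability measure $\mu$ on $\mathcal U$, we have $\sum_{\ell\text{ dyadic}}\ell^s\mu(\Omega_\ell)\le C_s\mathcal W$.*

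*Proof.* Let $S$ be the sum over a finite set of scales. Choose $c>0$ with $(1+2c)^s=5/4$, and a smooth radial probability density $\beta$ on $\mathbb R^s$ supported in the ball of radius $c$. Let $\iota_\ell$ be the indicator of the $c\ell$-neighbourhood of $\Omega_\ell$, and put $g_\ell=\ell^{-s}\beta(\cdot/\ell)*\iota_\ell$. Then $g_\ell\ge1_{\Omega_\ell}$ and
$$\int g_\ell=\|\iota_\ell\|_2^2\le\tfrac54|\Omega_\ell|\le\tfrac56\mu(\Omega_\ell).$$
Consequently
$$\frac S6\le\sum_\ell\ell^s\int g_\ell\,d(\mu-\lambda).\tag{21}$$

By polar coordinates, for integrable $H$ on $\mathbb R^s$,
$$\int_{\mathcal V}\int_{\mathbb R^2}H(\theta^\top\xi)\,|\xi|^{s-2}d\xi\,d\theta=c_s\int_{\mathbb R^s}H .\tag{22}$$
Define $Z$ on $\mathbb R^2$ by $\hat Z(\xi)=c_s'|\xi|^{s-2}\hat\beta(|\xi|)$. By (22), the constant can be chosen so that $\int_{\mathcal V}Z(\theta u)\,d\theta=\beta(u)$. The function $Z$ is smooth, and $\nabla Z\in L^1$ because $\xi\hat Z\in H^2(\mathbb R^2)$. Put
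$$f_{\ell,\theta}(x)=\int Z\Big(\frac{x-\theta v}\ell\Big)\iota_\ell(v)\,dv,\qquad\text{so that}\qquad\int_{\mathcal V}f_{\ell,\theta}(\theta u)\,d\theta=\ell^sg_\ell(u).$$
Planar projections of $\iota_\ell$ have bounded densities, so $|\nabla f_{\ell,\theta}|\lesssim\ell$.

We have $\hat f_{\ell,\theta}(\xi)=c_s'\ell^s|\xi|^{s-2}\hat\beta(\ell|\xi|)\hat\iota_\ell(\theta^\top\xi)$. By (22), Plancherel's formula and Cauchy–Schwarz in $\ell$,
$$\int_{\mathcal V}\Big\|\sum_\ell\nabla f_{\ell,\theta}\Big\|_2^2d\theta\lesssim\Big(\sup_k\sum_\ell(\ell|k|)^s|\hat\beta(\ell k)|^2\Big)\sum_\ell\ell^s\|\iota_\ell\|_2^2\lesssim S .\tag{23}$$
In the same way, $\int_{\mathcal V}\|D^jf_{\ell,\theta}\|_2^2\,d\theta\lesssim\ell^{s+2-2j}\mu(\Omega_\ell)$ for $j=2,3,4$. Let $M_{\ell,\theta}(x)$ be the supremum of $|D^2f_{\ell,\theta}|$ within distance $\ell$ of $x$. The Sobolev inequality on discs of radius $2\ell$ then gives
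$$\int_{\mathcal V}\sum_\ell\ell^2\|M_{\ell,\theta}\|_2^2\,d\theta\lesssim S .\tag{24}$$

Let $x\mapsto x+v(x)$ be the optimal map from $\theta_\#\lambda$ to $\theta_\#\mu$. Use Taylor's formula for the scales $\ell\ge|v|$ and the gradient bound for the others:
$$\sum_\ell\big(f_{\ell,\theta}(x+v)-f_{\ell,\theta}(x)\big)\le|v|\Big|\sum_\ell\nabla f_{\ell,\theta}(x)\Big|+C|v|\Big(\sum_\ell\ell^2M_{\ell,\theta}(x)^2\Big)^{1/2}+C|v|^2 .$$
Integrate against $\theta_\#\lambda$, whose density is bounded uniformly in $\theta$, and then over $\mathcal V$. By (21), (23) and (24), $S\lesssim\sqrt{S\mathcal W}+\mathcal W$. Hence $S\lesssim\mathcal W$. ∎

**The mean area.** The zonotope $\theta\mathcal U$ has area $\sum_{i<j}|\det(\theta_i,\theta_j)|$, where the $\theta_i$ are the columns of $\theta$. For a standard Gaussian matrix each term has mean 1. Such a matrix factors as $A\theta_0$, with $\theta_0$ uniform on $\mathcal V$ and independent of the positive definite matrix $A$. The determinant of $A$ is a product of independent chi variables with $s$ and $s-1$ degrees of freedom, so its mean is $s-1$. Therefore
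$$\kappa_s\int_{\mathcal V}|\theta\mathcal U|\,d\theta=\kappa_s\binom s2\frac1{s-1}=\frac{s-2}{8\pi}.$$

**The lower bound.** It suffices to consider a sequence of point sets with $\mathcal W\lesssim n^{-1}\log n$. By the Cramér–Wold theorem, $\mu\to\lambda$ weakly.

There are $\asymp\epsilon\log n$ dyadic scales with $n^{\epsilon/2-1}\le\ell^s\le n^{\epsilon-1}$. By Lemma 4, for fixed $\epsilon$ one of them has $\ell^s\mu(\Omega_\ell)=O(1/n)$. Deleting the points in $\Omega_\ell$ leaves an $\ell$-spread measure. So Proposition 2 applies with $\Phi(u)=u$.

Take $\pi$ invariant under right multiplication by $O(s)$ and supported on matrices with singular values in $[1-\eta,1+\eta]$. In the factorisation $\theta=A\theta_0$, the matrix $\theta_0$ is uniform on $\mathcal V$. The map $A$ changes both $W_2^2$ and area by factors in $[(1-\eta)^2,(1+\eta)^2]$. Letting $\eta\to0$ in (1) gives $\liminf\frac n{\log n}\mathcal W\ge\frac{s-2}{8\pi}$.

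**The upper bound.** For any $n$, partition $\mathcal U$ into $n$ boxes of equal volume as follows. A box that must hold $k\ge2$ cells is cut across its longest side in the ratio $\lfloor k/2\rfloor:\lceil k/2\rceil$. Aspect ratios stay at most 3, so all final sides are $\asymp h$. Place one independent uniform point in each cell.

By independence, the first bound in (2) and the bound (3) hold. If $f$ has mean zero on every cell, then $n\operatorname{Var}(\mu f)=\|f\|_2^2$ exactly, and this replaces (10) in Step 3 of Appendix B.3. Steps 2–4 there use no other property of the points, so they apply with $R=h$.

For $\theta\in\mathcal V$ we have $\gamma\equiv1$. So $\frac n{\log n}\mathbb EW_2^2(\theta_\#\lambda,\theta_\#\mu)$ is bounded uniformly in $\theta$, and its upper limit is at most $\kappa_s|\theta\mathcal U|$. Fatou's lemma gives $\limsup\frac n{\log n}\mathbb E\mathcal W\le\frac{s-2}{8\pi}$. For each $n$, some realisation has $\mathcal W\le\mathbb E\mathcal W$, which completes the proof. ∎
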